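# FINITE SUBSYSTEMS AND THE REGULARITY MODULUS OF LIPSCHITZIAN SEMI-INFINITE CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of arbitrarily many constraints $y(t)\in F(t,x)$ that are Lipschitz in $x$ with a common constant $L$ and need not be convex or smooth. We assume an interpolation condition, which holds for inequalities together with finitely many equations. If $x$ ranges over a reflexive space, the modulus of metric regularity of the system equals the upper limit of the moduli of its finite subsystems at nearby points. This fails in every nonreflexive Banach space. In $\mathbb R^n$, subsystems of $n+1$ constraints suffice. In a Hilbert space of any dimension, subsystems of $k$ constraints determine the squared reciprocal of the modulus to within $4L^2/k$. The proofs rest on a subdifferential rule for suprema in which all functions are evaluated at one point. We also obtain exact formulas for the modulus of Lipschitzian systems of inequalities and equations in reflexive spaces, and of a class of smooth systems with a nonconvex target set.

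**Key Words.** Semi-infinite programming, metric regularity, supremum function, Helly-type theorem, reflexivity.

**AMS Subject Classification.** 90C34, 49J52, 49J53, 46B10.

## 1 Introduction

The subject of this paper is the number of constraints needed to detect how badly an infinite system is conditioned. We show that the answers known for linear systems remain valid for Lipschitzian ones, although the convexity arguments behind them are no longer available.

A mapping $H:X\rightrightarrows Z$ between normed spaces is *metrically regular* at $\bar x$ for $\bar z\in H(\bar x)$ if, for some $\kappa>0$,
$$d(x,H^{-1}(z))\le\kappa\,d(z,H(x))\quad\text{for all }(x,z)\text{ near }(\bar x,\bar z).\tag{1.1}$$
The infimum of these $\kappa$ is the modulus $\operatorname{reg}H(\bar x|\bar z)$. It coincides with the modulus of the Aubin property of $H^{-1}$; see [8], [12]. We work mostly with $\operatorname{sur}H=1/\operatorname{reg}H$, which vanishes exactly when regularity fails. The closed ball of radius $R$ around $x$ is written $B(x,R)$, and $\inf\emptyset=\infty$.

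Our starting point is the following formula.

**Theorem 1.1** (Cánovas, Dontchev, López and Parra [2]). *Consider in $\mathbb R^n$ the system $a(t)^\top x\ge b(t)$, $t\in T$; $c(s)^\top x=q(s)$, $s\in S$. Let $T$ be compact Hausdorff, $a$ and $b$ continuous, and $|S|\le n$. At a solution $\bar x$, the reciprocal of the modulus with respect to uniform perturbations of $(b,q)$ is the infimum of*
$$\Big\|\sum_t\lambda_ta(t)+\sum_s\mu_sc(s)\Big\|_*$$
*over all $\mu$ and all finitely supported $\lambda\ge0$, carried by the active indices, with $\sum\lambda_t+\sum|\mu_s|=1$.*

The same paper considers a more general question. Let $X\neq\{0\}$ be a Banach space, $Y$ a normed space and $T$ a completely regular Hausdorff space, for instance a compact or a discrete one. Let $\mathcal C(T,Y)$ be the space of bounded continuous functions with the supremum norm. A mapping $F:T\times X\rightrightarrows Y$ gives rise to
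$$\mathcal F(x)=\{y\in\mathcal C(T,Y)\mid y(t)\in F(t,x)\text{ for all }t\in T\}.\tag{1.2}$$
How is the modulus of $\mathcal F$ related to those of its constraints? For convex values and under selection hypotheses, [2, Theorem 1.5] bounds it below by the supremum of the individual moduli. Examples in [2] show that this bound can be strict.

For linear systems, Theorem 1.1 and Carathéodory's theorem reduce the question to convex combinations of $n+1$ gradients. For nonsmooth systems, combinations of subgradients give the wrong answer.

**Example 1.2.** The system $|x|\ge b_1$, $|x|\ge b_2$ on $\mathbb R$ has modulus $1$ at the origin. Arbitrarily near the origin, the first constraint has derivative $1$ at some points and the second has derivative $-1$ at others. The average of these derivatives is zero. □

Thus the constraints must be examined together, at one point. Fix $(\bar x,\bar y)\in\operatorname{gph}\mathcal F$. For a finite nonempty $I\subset T$, let $F_I(x)=\prod_{t\in I}F(t,x)$, with the maximum norm on $Y^I$. Define
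$$\sigma_k=\lim_{\delta\downarrow0}\ \inf\Big\{\operatorname{sur}F_I(x|z)\ \Big|\ |I|\le k,\ z\in F_I(x),\ \|x-\bar x\|<\delta,\ \max_{t\in I}\|z_t-\bar y(t)\|<\delta\Big\}.\tag{1.3}$$
For $k=\infty$, all finite nonempty $I$ are admitted. We use two hypotheses.

**(A)** The values of $F$ are closed, and there are $L,R>0$ such that $d(z,F(t,\cdot))$ is $L$-Lipschitz on $B(\bar x,R)$ for all $t\in T$ and $z\in B(\bar y(t),R)$.

**(B)** For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $I$ is finite and $(x,z)$ is as in (1.3), then some $y\in\mathcal F(x)$ agrees with $z$ on $I$ and satisfies $\|y-\bar y\|<\varepsilon$.

Condition (B) holds in the setting of [2, Theorem 1.5] and in the other cases listed in Lemma 3.3. For the quantitative statement we need constants $r\in(1,2]$ and $K>0$ such that every $u\in X^*$ admits $e\in X$ with
$$\|u+v\|^r\le\|u\|^r+\langle v,e\rangle+K\|v\|^r\quad\text{for all }v\in X^*.\tag{1.4}$$
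Hilbert spaces satisfy (1.4) with $r=2$ and $K=1$. The spaces $L^\beta$, $1<\beta<\infty$, satisfy it with $r=\min\{2,\beta/(\beta-1)\}$; see [18].

**Theorem 1.3.** *Assume (A) and let $\sigma=\operatorname{sur}\mathcal F(\bar x|\bar y)$.*

(i) *If $X$ is reflexive, then $\sigma_\infty\le\sigma$.*

(ii) *If $X$ is reflexive and satisfies (1.4), then $\sigma_k^r\le\sigma^r+K(2L)^rk^{1-r}$ for every positive integer $k$. In a Hilbert space, $\sigma_k^2\le\sigma^2+4L^2/k$.*

(iii) *If $\dim X=n$, then $\sigma_{n+1}\le\sigma$.*

*If (B) also holds, then $\sigma\le\sigma_\infty\le\sigma_k$ in any Banach space, and so (i) and (iii) are equalities.*

Parts (i)–(iii) need no compactness of $T$ and no continuity in $t$. The next two examples show that reflexivity, the exponent and the number $n+1$ cannot be improved. In both, $T$ is discrete, $\bar x=0$, $\bar y=0$ and $F(t,x)=\langle a_t,x\rangle-\mathbb R_+$ with $\|a_t\|\le1$. Hence (A) and (B) hold.

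**Example 1.4.** Let $X$ be nonreflexive. Choose $x^{**}\in X^{**}$ of norm one with $d(x^{**},X)>1/2$. Let the $a_t$ be all elements $a$ of the dual unit ball with $\langle x^{**},a\rangle>1/2$. By Goldstine's theorem, any finitely many of them exceed $1/2$ at a common point of the unit ball of $X$. Hence $\sigma_\infty\ge1/2$.

For each $x\in X$, the restriction of $x^{**}$ to the annihilator of $x$ has norm $d(x^{**},\mathbb Rx)>1/2$. Therefore $\langle a_t,x\rangle=0$ for some $t$. The system is thus inconsistent for every positive constant right-hand side, and $\sigma=0$. □

**Example 1.5.** If the $a_t$ are the vertices of a regular simplex centered at $0\in\mathbb R^n$, then $\sigma=0<\sigma_n$. If they are the coordinate functionals of $\ell_\beta$, $2\le\beta<\infty$, then $\sigma=0$ and $\sigma_k=k^{-1/\beta}$. This means $\sigma_k^r=k^{1-r}$ for $r=\beta/(\beta-1)$. □

Theorem 1.1 has been extended to smooth systems [2] and to linear and convex systems in Banach spaces [3], [4], [9]. The weak\* closures that appear in [3], [4] reflect the phenomenon in Example 1.4.

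The closest nonsmooth work known to us is the following. Mordukhovich and Nghia [14] treat Lipschitzian cone constraints through scalarization by general elements of the dual cone, which here are measures on $T$. The supremum rules in [11], [13] combine subgradients taken at different points, so they are subject to Example 1.2. Pérez-Aros [15] approximates subgradients of a supremum by those of finite maxima. In infinite dimensions this approximation is in general only weak\*, which does not bound the norms on which the modulus depends.

For linear data, part (ii) is the approximate Carathéodory theorem of Maurey [16]; see also [1]. Our iteration is modeled on its greedy proof by Jones [10]. The new ingredient is an exchange lemma that carries out one such step for a subgradient of a nonsmooth sum, without splitting the sum.

Section 2 contains this lemma and a version of Theorem 1.3 for functions. Section 3 proves Theorem 1.3. Section 4 gives two exact formulas for the modulus.

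## 2 Suprema of Lipschitz functions

Throughout this section $X$ is reflexive and $U\subset X$ is open. For a lower semicontinuous (lsc) function $g:U\to\mathbb R\cup\{\infty\}$, finite at $x$, the *slope* is
$$|\nabla g|(x)=\limsup_{x'\to x}\frac{[g(x)-g(x')]_+}{\|x-x'\|}.$$
Let $m_U(g)$ be the infimum of the slope over $U\cap\operatorname{dom}g$. Adding a $c$-Lipschitz function to $g$ changes $m_U(g)$ by at most $c$. The Fréchet subdifferential $\hat\partial g(x)$ consists of all $p\in X^*$ with $g(x')\ge g(x)+\langle p,x'-x\rangle-o(\|x'-x\|)$.

We use three known facts.

**Lemma 2.1.**

(a) (Ekeland's principle; see [12].) *Let $g$ be lsc and bounded below on a complete metric space, with $g(x_0)<\infty$, and let $a>0$. Then some $x_1$ satisfies $g(x_1)+a\,d(x_1,x_0)\le g(x_0)$ and minimizes $g+a\,d(\cdot,x_1)$.*

(b) (Fabian [7]; see [12, Theorem 2.33].) *On a reflexive space, let $g$ be lsc and let $c$ be convex and Lipschitz. Suppose $g+c$ has a finite local minimum at $x$, and let $\varepsilon>0$. Then there are $x_1,x_2\in B(x,\varepsilon)$, $p_1\in\hat\partial g(x_1)$ and $p_2\in\partial c(x_2)$ with $\|p_1+p_2\|<\varepsilon$.*

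(c) (See [6].) *The norm of a reflexive space can be approximated within any factor $1+\varepsilon$ by a norm whose dual norm is Fréchet differentiable away from the origin.*

If $p\in\hat\partial g(x)$, then $|\nabla g|(x)\le\|p\|$. If $|\nabla g|(x)<a$, then $x$ is a local minimizer of $g+a\|\cdot-x\|$. Hence (b) gives
$$m_U(g)=\inf\{\|p\|\mid p\in\hat\partial g(x),\ x\in U\}.\tag{2.1}$$

Let $(f_t)_{t\in T}$ be any nonempty family of $L$-Lipschitz functions on $U$ such that $\varphi=\sup_tf_t$ is finite. Then $\varphi$ is $L$-Lipschitz too.

**Lemma 2.2** (exchange lemma). *Let $g$ be lsc on $U$ and let $p\in\hat\partial g(x)$ for some $x\in U$. For all $\mu,\eta>0$ and $e\in X$ there are $t\in T$, $x'\in U$ and*
$$p'\in\hat\partial\big(g+\mu(f_t-\varphi)\big)(x')$$
*such that*
$$\|p'-p\|\le2\mu L+\eta\quad\text{and}\quad\langle p'-p,e\rangle\le\eta.$$

**Proof.** After translating, subtracting an affine function and reducing $\eta$, we may assume $x=0$, $g(0)=0$, $p=0$ and $\|e\|\le1$. Put $\alpha=\eta/7$ and $\Lambda=2\mu L+2\alpha$. Choose $R_0>0$ such that $B(0,R_0)\subset U$ and
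$$g(z)\ge-\alpha\|z\|\quad\text{for }z\in B(0,R_0).$$
Take $\rho>0$ with $\Lambda\rho<\alpha R_0$; in particular $\rho<R_0$. Choose an index that is almost active at $-\rho e$:
$$f_t(-\rho e)\ge\varphi(-\rho e)-\alpha\rho/\mu.$$
The function $u=\mu(f_t-\varphi)-\mu(f_t-\varphi)(0)$ is $2\mu L$-Lipschitz and vanishes at $0$. Since $f_t(0)\le\varphi(0)$, it satisfies $u(-\rho e)\ge-\alpha\rho$.

On $B(0,R_0)\times[0,\rho]$ consider
$$\Psi(z,s)=g(z)+u(z)+\Lambda\|z+se\|+3\alpha s.$$
We have $\Psi(0,0)=0$ and $\Psi(z,s)\ge\alpha\|z\|-\Lambda\rho$. Thus $\Psi$ is bounded below, and it is positive when $\|z\|=R_0$. Moreover,
$$g(z)\ge-\alpha\|z+\rho e\|-\alpha\rho,\qquad u(z)\ge-2\mu L\|z+\rho e\|-\alpha\rho,$$
so $\Psi(z,\rho)\ge\alpha\rho>0$.

Ekeland's principle gives a point $(z_0,s_0)$ with $\Psi(z_0,s_0)\le0$ that minimizes $\Psi(z,s)+\alpha(\|z-z_0\|+|s-s_0|)$. By the preceding estimates, $\|z_0\|<R_0$ and $s_0<\rho$. Hence $(z_0,s_0)$ is a local minimizer on $X\times\mathbb R$ of a sum of two functions. The first equals $(g+u)(z)$ for $s\ge0$ and $\infty$ for $s<0$. The second is the convex Lipschitz function
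$$\Lambda\|z+se\|+3\alpha s+\alpha(\|z-z_0\|+|s-s_0|).$$
Lemma 2.1(b) provides $x'\in U$, $p'\in\hat\partial(g+u)(x')$, $\tau\ge0$ and $\nu\in X^*$ with $\|\nu\|\le1$ such that
$$\|p'+\Lambda\nu\|\le2\alpha,\qquad|-\tau+\Lambda\langle\nu,e\rangle+3\alpha|\le2\alpha.$$
Therefore $\|p'\|\le2\mu L+4\alpha$ and $\langle p',e\rangle\le-\Lambda\langle\nu,e\rangle+2\alpha\le7\alpha$. □

Let $\operatorname{co}_k$ denote the set of convex combinations of at most $k$ of the functions $f_t$, and let $\operatorname{co}_\infty=\bigcup_k\operatorname{co}_k$.

**Theorem 2.3.** *Let $h$ be lsc on $U$, and put*
$$m=m_U(h+\varphi),\qquad m_k=\inf_{f\in\operatorname{co}_k}m_U(h+f).$$

(i) *We have $m_\infty\le m$.*

(ii) *Under (1.4), $m_k^r\le m^r+K(2L)^rk^{1-r}$ for every positive integer $k$.*

(iii) *If $\dim X=n$, then $m_{n+1}\le m$.*

**Proof.** We may assume $m<\infty$.

*Proof of (ii).* Take any $x_0\in U$ and $p_0\in\hat\partial(h+\varphi)(x_0)$. Apply Lemma 2.2 $k$ times with $\mu=1/k$. At each step use the vector $e$ that (1.4) associates with the current subgradient. This produces indices $t_1,\dots,t_k$ and subgradients $p_j$, at points of $U$, of the functions
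$$h+\frac1k\sum_{i\le j}f_{t_i}+\Big(1-\frac jk\Big)\varphi,\qquad j=0,\dots,k.$$
They satisfy
$$\|p_{j+1}\|^r\le\|p_j\|^r+\eta+K(2L/k+\eta)^r.$$
The last function belongs to $h+\operatorname{co}_k$. Add these inequalities, let $\eta\downarrow0$, and take the infimum over $p_0$ using (2.1).

*Proof of (i).* Changing the norm by a factor close to one changes all slopes by at most that factor. By Lemma 2.1(c) we may therefore assume that the dual norm is Fréchet differentiable away from $0$.

Fix $\varepsilon>0$. The function $\omega(p)=(\|p\|^2+\varepsilon^2)^{1/2}$ is Fréchet differentiable on $X^*$. Its derivatives have norm at most one and, by reflexivity, belong to $X$. Define
$$\Gamma_0=\big\{(w,p)\in[0,1]\times X^*\ \big|\ p\in\hat\partial\big(h+wf+(1-w)\varphi\big)(x)\text{ for some }f\in\operatorname{co}_\infty,\ x\in U\big\},$$
and let $\Gamma$ be its closure. Take $(0,p_0)\in\Gamma_0$, and set $\theta(w,p)=\omega(p)-\varepsilon w$. Ekeland's principle gives $(w,p)\in\Gamma$ with $\theta(w,p)\le\theta(0,p_0)$ and
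$$\theta(w',p')\ge\theta(w,p)-\frac{\varepsilon}{2+4L}\big(|w'-w|+\|p'-p\|\big)\quad\text{for all }(w',p')\in\Gamma.\tag{2.2}$$

Suppose $w<1$. For small $\mu>0$ choose $(w_1,p_1)\in\Gamma_0$ within $\mu^2$ of $(w,p)$. Apply Lemma 2.2 to $p_1$ with $e=\nabla\omega(p)$ and $\eta=\mu^2$. It gives $p'$ with $(w_1+\mu,p')\in\Gamma_0$ and
$$\|p'-p\|\le2\mu L+2\mu^2,\qquad\langle p'-p,e\rangle\le2\mu^2.$$
By Fréchet differentiability,
$$\theta(w_1+\mu,p')-\theta(w,p)\le-\varepsilon\mu+o(\mu).$$
By (2.2), the same difference is at least $-\varepsilon\mu/2-o(\mu)$. This is impossible for small $\mu$.

Thus $w=1$, and $\|p\|\le\omega(p_0)+\varepsilon\le\|p_0\|+2\varepsilon$. Take $(w_1,p_1)\in\Gamma_0$ with associated function $f$. Since $(1-w_1)(f-\varphi)$ is $2L(1-w_1)$-Lipschitz,
$$m_\infty\le m_U(h+f)\le\|p_1\|+2L(1-w_1).$$
Letting $(w_1,p_1)\to(1,p)$ gives $m_\infty\le\|p_0\|+2\varepsilon$. Now (i) follows from (2.1).

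*Proof of (iii).* Let $m<a'<a$. Choose $x_0\in\operatorname{dom}h$ and a ball $B=B(x_0,R_0)\subset U$ on which
$$(h+\varphi)(x)\ge(h+\varphi)(x_0)-a'\|x-x_0\|.$$
Put $\eta=(a-a')R_0/4$. Since $B$ is compact and the $f_t$ have a common Lipschitz constant, there is a finite $J\subset T$ with $\max_{t\in J}f_t\ge\varphi-\eta$ on $B$.

For each $J'\subset J$ with $n+2$ elements, the set
$$\{(f_t(x)+\tau)_{t\in J'}\mid x\in B,\ \tau\in\mathbb R\}$$
is a Lipschitz image of a subset of $\mathbb R^{n+1}$. It is therefore a null set in $\mathbb R^{n+2}$. Hence we can choose $c\in[0,\eta]^J$ so that at no point of $B$ do $n+2$ of the functions $f_t-c_t$ agree.

Let $\psi=\max_{t\in J}(f_t-c_t)$, so that $\varphi-2\eta\le\psi\le\varphi$ on $B$. The function $h+\psi+a\|\cdot-x_0\|$ is larger on the boundary of $B$ than at $x_0$. It therefore attains its minimum over $B$ at an interior point $x_1$.

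On an open neighborhood $V\subset B$ of $x_1$, the function $\psi$ is the maximum of the at most $n+1$ functions active at $x_1$. Also $m_V(h+\psi)\le a$. Part (i), applied to these functions on $V$, gives $m_{n+1}\le a$. Let $a\downarrow m$. □

**Corollary 2.4.** *Let $h$ be lsc on $U$, $\bar x\in U$, $p\in\hat\partial(h+\varphi)(\bar x)$ and $\varepsilon>0$. Then there are a finite convex combination $f$ of functions $f_t$ with $f_t(\bar x)\ge\varphi(\bar x)-\varepsilon$, and a point $x\in B(\bar x,\varepsilon)$, such that*
$$d\big(p,\hat\partial(h+f)(x)\big)<\varepsilon.$$
*If $\dim X=n$, then $n+1$ terms suffice. In a Hilbert space, $k$ terms suffice when the right side is replaced by $2L/\sqrt k+\varepsilon$.*

**Proof.** On a small ball around $\bar x$, the function $\varphi$ is the supremum over the stated indices. Apply Theorem 2.3 on this ball with $h-p$ in place of $h$, so that $m=0$. Then use (2.1). □

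## 3 Metric regularity and finite subsystems

In this section $X$ is any Banach space, (A) is in force, and slopes and $m_U$ are defined as above. For $y\in\mathcal C(T,Y)$ near $\bar y$, write
$$\varphi_t(x)=d(y(t),F(t,x)).$$
These functions are $L$-Lipschitz on $B(\bar x,R)$.

**Lemma 3.1.** *Let $\operatorname{sur}\mathcal F(\bar x|\bar y)<a$ and $0<\delta<R$. Then there are $y$ with $\|y-\bar y\|<\delta$, an open ball $U\subset B(\bar x,\delta)$, a nonempty $T'\subset T$ and $\gamma>0$ such that*
$$\gamma\le\varphi_t<\delta\ \text{ on }U\text{ for }t\in T',\qquad m_U\Big(\sup_{t\in T'}\varphi_t\Big)\le a.$$

**Proof.** There are pairs $(x_0,y)$ arbitrarily close to $(\bar x,\bar y)$ with
$$a\,d(x_0,\mathcal F^{-1}(y))>d(y,\mathcal F(x_0))\ge\varphi(x_0),$$
where $\varphi=\sup_{t\in T}\varphi_t$. By (A), $\varphi(x_0)\le\|y-\bar y\|+L\|x_0-\bar x\|$, which is as small as we wish.

Ekeland's principle on $B(\bar x,R)$ gives a minimizer $x_1$ of $\varphi+a\|\cdot-x_1\|$ with $\varphi(x_1)+a\|x_1-x_0\|\le\varphi(x_0)$. This point is close to $\bar x$, so $|\nabla\varphi|(x_1)\le a$. It lies outside $\mathcal F^{-1}(y)$, because $\|x_1-x_0\|<d(x_0,\mathcal F^{-1}(y))$. Since $F$ has closed values, $\varphi(x_1)>0$.

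Let $T'=\{t\mid\varphi_t(x_1)>\varphi(x_1)/2\}$, and let $U$ be the open ball of radius $\varphi(x_1)/(8L)$ around $x_1$. On $U$ we have $\varphi=\sup_{t\in T'}\varphi_t$ and
$$\tfrac38\varphi(x_1)\le\varphi_t\le\tfrac98\varphi(x_1)\quad\text{for }t\in T'.$$
All assertions hold if $(x_0,y)$ was chosen close enough to $(\bar x,\bar y)$. □

**Lemma 3.2.** *Let $1\le k\le\infty$ and $0<a_1<\sigma_k$. If $\delta$ is small enough and $y,U,T'$ are as in Lemma 3.1, then $m_U(f)\ge a_1$ for every finite convex combination $f$ of at most $k$ of the functions $\varphi_t$, $t\in T'$.*

**Proof.** Take $\delta<R/4$ so small that $\operatorname{sur}F_I>a_1$ at all the points in (1.3), with $4\delta$ in place of $\delta$. Let $I$ be the set of indices occurring in $f$. Fix $x\in U$ and
$$0<\varepsilon<\min\{1,\gamma,\delta,a_1\delta\}.$$
Choose $z\in F_I(x)$ with $\|z_t-y(t)\|\le\varphi_t(x)+\varepsilon^2$ for $t\in I$. Then $\|z_t-\bar y(t)\|<3\delta$. Obtain $z'_t$ by moving $z_t$ a distance $\varepsilon$ towards $y(t)$.

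We claim that $z'\in F_I(x')$ for some $x'$ with $a_1\|x'-x\|\le\varepsilon$. Consider
$$E=\{(u,s)\in X\times[0,1]\mid z+s(z'-z)\in F_I(u),\ a_1\|u-x\|\le s\varepsilon\}.$$
This set contains $(x,0)$ and is closed by (A). Give it the metric $\max\{|s-s'|,\,a_1\|u-u'\|/\varepsilon\}$. Apply Ekeland's principle to the function $-s$ with constant $1/2$, and let $(u,s)$ be the resulting point.

Suppose $s<1$. Since $\operatorname{sur}F_I>a_1$ at the corresponding point of the graph, for $s'>s$ close to $s$ there is $(u',s')\in E$ with $a_1\|u'-u\|\le(s'-s)\varepsilon$. Its distance from $(u,s)$ is $s'-s$, and the function $-s$ drops by the same amount. This contradicts the choice of $(u,s)$. Hence $s=1$, which proves the claim.

For $t\in I$ we now have
$$\varphi_t(x')\le\|z'_t-y(t)\|\le\varphi_t(x)-\varepsilon+\varepsilon^2.$$
Thus $f(x)-f(x')\ge\varepsilon-\varepsilon^2$, while $0<\|x'-x\|\le\varepsilon/a_1$. Letting $\varepsilon\downarrow0$ gives $|\nabla f|(x)\ge a_1$. □

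**Proof of Theorem 1.3.** For (i)–(iii) we may assume $\sigma<\infty$ and $\sigma_k>0$, for the relevant $k$. Take $a>\sigma$ and $0<a_1<\sigma_k$. By Lemmas 3.1 and 3.2, the family $(\varphi_t)_{t\in T'}$ on $U$, with $h=0$, satisfies $m\le a$ and $m_k\ge a_1$. Insert these bounds into Theorem 2.3, and let $a\downarrow\sigma$ and $a_1\uparrow\sigma_k$.

Now assume (B). Suppose that $\mathcal F$ satisfies (1.1) with constant $\kappa$ for $\|x-\bar x\|<\varepsilon$ and $\|y-\bar y\|<2\varepsilon$. Choose $\delta<\varepsilon$ according to (B). Let $I$ be finite, let $(x,z)$ be as in (1.3), and let $y\in\mathcal F(x)$ be the interpolating function.

Let $\|z'-z\|<\varepsilon$. Using continuous bump functions with disjoint supports, extend $z'-z$ to $w\in\mathcal C(T,Y)$ without increasing its norm. Then
$$d(x,F_I^{-1}(z'))\le d(x,\mathcal F^{-1}(y+w))\le\kappa\|z'-z\|.$$
Thus $F_I^{-1}$ has the Aubin property, with modulus at most $\kappa$, around each such point. It follows that $\sigma_\infty\ge1/\kappa$, and so $\sigma_\infty\ge\sigma$. □

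**Lemma 3.3.** *Under (A), condition (B) holds in each of the following cases.*

(a) *$T$ is discrete.*

(b) *For $x$ near $\bar x$, the sets $F(t,x)$ are convex and each of their points is the value at $t$ of a member of $\mathcal F(x)$. Moreover, $d(\bar y,\mathcal F(x))\to0$ as $x\to\bar x$.*

(c) *$T$ is compact and $F(t,x)=G(t,x)-C$, where $x\mapsto G(\cdot,x)\in\mathcal C(T,\mathbb R^m)$ is continuous at $\bar x$, and the closed set $C\subset\mathbb R^m$ is a retract of one of its neighborhoods.*

**Proof.** (a) For $t\notin I$, use (A) to choose $y(t)\in F(t,x)$ within $(L+1)\delta$ of $\bar y(t)$.

(b) Take $\delta\le\varepsilon/2$ so small that some $y^0\in\mathcal F(x)$ has $\|y^0-\bar y\|<\varepsilon/2$. For $t\in I$ choose $y^t\in\mathcal F(x)$ with $y^t(t)=z_t$. Choose continuous $\theta_t:T\to[0,1]$ with disjoint supports such that $\theta_t(t)=1$ and $\theta_t$ vanishes wherever $\|y^t(\cdot)-\bar y(\cdot)\|\ge\varepsilon/2$. Then $y=y^0+\sum_{t\in I}\theta_t(y^t-y^0)$ has the required properties.

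(c) Let $\pi$ be the retraction and $\bar c=G(\cdot,\bar x)-\bar y$. Extend the values $G(t,x)-z_t-\bar c(t)$, $t\in I$, to a function $w$ of the same norm. Put $y=G(\cdot,x)-\pi(\bar c+w)$. This belongs to $\mathcal F(x)$ and agrees with $z$ on $I$. It is close to $\bar y$ for small $\delta$, because $\pi$ is uniformly continuous near the compact set $\bar c(T)$. □

The Lipschitz condition enters all three parts of Theorem 1.3, and we make no claim without it. We also leave open whether a dimension-free estimate like (ii) forces $X$ to be superreflexive.

## 4 Formulas for the modulus

Consider first the system
$$f(t,x)\ge b(t),\ t\in T;\qquad g(s,x)=q(s),\ s\in S.\tag{4.1}$$
Here $S$ is finite, $b$ and each $f(\cdot,x)$ are bounded and continuous, and all $f(t,\cdot)$ and $g(s,\cdot)$ are $L$-Lipschitz on a common neighborhood of a solution $\bar x$.

Adjoin $S$ to $T$ as a set of isolated points. Let $\mathbf N$ be the mapping (1.2) for $F(t,x)=f(t,x)-\mathbb R_+$ and $F(s,x)=\{g(s,x)\}$. Then (A) holds, and (B) holds by Lemma 3.3(b).

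Let $\mathcal E_\delta$ be the set of functions
$$\ell=\sum_t\lambda_tf(t,\cdot)+\sum_s\mu_sg(s,\cdot),\qquad\sum_t\lambda_t+\sum_s|\mu_s|=1,$$
where $\lambda\ge0$ has finite support in $T_\delta=\{t\mid f(t,\bar x)\le b(t)+\delta\}$. The next result is the nonsmooth counterpart of Theorem 1.1.

**Theorem 4.1.** *If $X$ is reflexive, then*
$$\operatorname{sur}\mathbf N(\bar x|(b,q))=\lim_{\delta\downarrow0}\ \inf\big\{\|p\|\ \big|\ p\in\hat\partial(-\ell)(x),\ \ell\in\mathcal E_\delta,\ \|x-\bar x\|<\delta\big\}.\tag{4.2}$$
*If $\dim X=n$, it is enough to use functions $\ell$ with at most $n+1$ nonzero coefficients. In a Hilbert space, allowing only $k$ nonzero coefficients increases the square of the right side by at most $4L^2/k$.*

**Proof.** *The inequality $\ge$.* Let $a>\operatorname{sur}\mathbf N$, and take $y,U,T'$ from Lemma 3.1. The residuals with indices in $T'$ are positive on the ball $U$. For an inequality this gives $\varphi_t=y(t)-f(t,\cdot)$ on $U$, and also $t\in T_{(L+1)\delta}$. For an equation it gives $\varphi_s=\pm(y(s)-g(s,\cdot))$ with a fixed sign on $U$.

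Every finite convex combination of these residuals is therefore a constant minus a member of $\mathcal E_{(L+1)\delta}$. Theorem 2.3(i) and (2.1) show that the right side of (4.2) is at most $a$. Parts (iii) and (ii) give the corresponding bounds when the number of coefficients is restricted.

*The inequality $\le$.* Let $0<a<\operatorname{sur}\mathbf N$, $\ell\in\mathcal E_\delta$ and $\|x-\bar x\|<\delta$. Put
$$b_x(t)=f(t,x)-[f(t,\bar x)-b(t)-\delta]_+,\qquad q_x(s)=g(s,x).$$
This pair belongs to $\mathbf N(x)$, lies within $(L+1)\delta$ of $(b,q)$, and makes every index in $T_\delta$ active.

Add $\varepsilon$ to $b_x$ and $\varepsilon\operatorname{sign}\mu_s$ to $q_x(s)$. For small $\delta$ and $\varepsilon$, the perturbed system has a solution $x'$ with $\|x'-x\|\le\varepsilon/a$. This solution satisfies $\ell(x')\ge\ell(x)+\varepsilon$. Hence $|\nabla(-\ell)|(x)\ge a$, and every $p\in\hat\partial(-\ell)(x)$ has norm at least $a$. □

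In Example 1.2 every $\ell$ equals $|x|$, and (4.2) gives the correct value $1$.

We finish with smooth constraints whose target set is nonconvex:
$$G(t,x)-y(t)\in C\quad\text{for all }t\in T.\tag{4.3}$$
Let $T$ be compact. Let $C\subset\mathbb R^m$ be closed and a retract of a neighborhood, as are all closed convex and all closed semialgebraic sets. Assume that each $G(\cdot,x)$ is continuous. Assume also that $G(t,\cdot)$ is strictly differentiable at $\bar x$, uniformly in $t$, with derivative $A(t)$ norm continuous in $t$.

For $F(t,x)=G(t,x)-C$, condition (A) is immediate and (B) holds by Lemma 3.3(c). Write $\bar c(t)=G(t,\bar x)-\bar y(t)$, and let $N_C$ be the limiting normal cone. Its graph is closed, so the set
$$D=\{A(t)^*\nu\mid t\in T,\ \nu\in N_C(\bar c(t)),\ \|\nu\|_*=1\}$$
is compact.

**Theorem 4.2.** *Under these assumptions, let $X$ be any Banach space and suppose that $T$ has no isolated points. Then*
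$$\operatorname{sur}\mathcal F(\bar x|\bar y)=d(0,\operatorname{co}D).\tag{4.4}$$
*In particular, (4.3) is metrically regular at $\bar x$ for $\bar y$ if and only if there is $e\in X$ such that, for every $t$, the vector $A(t)e$ is interior to the Clarke tangent cone of $C$ at $\bar c(t)$.*

**Proof.** *The inequality $\ge$.* Let $0<a<d(0,\operatorname{co}D)$. The closed convex hull of $D$ is norm compact, hence weak\* compact. Separation gives a unit vector $e\in X$ with $\langle\nu,A(t)e\rangle>a$ for all pairs $(t,\nu)$ in the definition of $D$. By compactness there is $\delta_0>0$ such that the same inequality holds for all unit $\nu\in N_C(c)$ with $\|c-\bar c(t)\|\le\delta_0$.

Suppose $d_C=d(\cdot,C)$ is differentiable at $w\notin C$, and let $c$ be a nearest point of $C$. The gradient has dual norm one. It belongs to $N_C(c)$, because $d_C(w+c'-c)\le d_C(w)$ for all $c'\in C$. By the theorems of Rademacher and Fubini, $d_C$ therefore decreases at rate at least $a$ in the direction $-A(t)e$, on the open set of points outside $C$ and at distance less than $\delta_0/2$ from $\bar c(t)$.

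Now suppose $\operatorname{sur}\mathcal F<a'<a$, and apply Lemma 3.1 with $a'$ and a small $\delta$. For $x\in U$ and $t\in T'$, the point $G(t,x)-y(t)$ is close to $\bar c(t)$ and at distance at least $\gamma$ from $C$. Uniform strict differentiability gives
$$\varphi_t(x-\varepsilon e)\le\varphi_t(x)-\tfrac12(a+a')\varepsilon$$
for small $\varepsilon>0$, uniformly in $t\in T'$. Thus $m_U(\sup_{t\in T'}\varphi_t)>a'$, a contradiction.

*The inequality $\le$.* Let $\sum_i\lambda_iA(t_i)^*\nu_i\in\operatorname{co}D$. Choose $c_i\in C$ near $\bar c(t_i)$, and unit Fréchet normals $\nu_i'$ to $C$ at $c_i$ near $\nu_i$. Since $T$ has no isolated points, we can choose *distinct* indices $t_i'$ near the $t_i$. Let $I=\{t_i'\}$ and $z_i=G(t_i',\bar x)-c_i$. Then $z\in F_I(\bar x)$ and $z_i$ is near $\bar y(t_i')$.

Suppose $0<a<\operatorname{sur}F_I(\bar x|z)$. Take unit vectors $w_i$ with $\langle\nu_i',w_i\rangle=1$. For small $\varepsilon>0$ there is $x'$ with $\|x'-\bar x\|\le\varepsilon/a$ and $(z_i-\varepsilon w_i)_i\in F_I(x')$. That is,
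$$c_i+A(t_i')(x'-\bar x)+\varepsilon w_i+o(\varepsilon)\in C.$$
Consequently $\langle\nu_i',A(t_i')(x'-\bar x)\rangle\le-\varepsilon+o(\varepsilon)$. Multiplying by $\lambda_i$, adding, and letting $\varepsilon\downarrow0$ gives $a\le\|\sum_i\lambda_iA(t_i')^*\nu_i'\|$.

The approximations were arbitrary, so $\sigma_\infty\le d(0,\operatorname{co}D)$. Theorem 1.3 gives $\operatorname{sur}\mathcal F\le\sigma_\infty$, which proves (4.4).

Finally, the Clarke tangent cone at $c$ is the polar of $N_C(c)$ [17, Theorem 6.28]. Its interior consists of the vectors on which every nonzero element of $N_C(c)$ is negative. The last assertion now follows from (4.4) by separation. □

The hypothesis on $T$ cannot be dropped. If $T$ is a single point and $G(x)=x$, the system is metrically regular for every closed $C$. On a compact index set without isolated points, by contrast, a complementarity constraint, with $C=\{(u,v)\in\mathbb R^2_+\mid uv=0\}$, is never metrically regular.
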